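# Sketched Tracking for High Dimensional Federated Optimization: The Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits $M\ge3$ heterogeneous clients must exchange to minimize an average of $\ell_1$-smooth convex functions on $\mathbb R^d$. Let $\Lambda=LB^2/\varepsilon$ when the minimizer has $\ell_1$-norm at most $B$, and let $\Lambda=s\kappa$ when it is $s$-sparse and the condition number is $\kappa$. In the high dimensional regime $\Lambda\le d$, the answer is $\tilde\Theta(\sqrt{d\Lambda})$ bits per client. Gradient tracking uses $\tilde O(d\Lambda)$ numbers, and accelerated mirror descent uses $\tilde O(d\sqrt\Lambda)$. With a budget of $N$ stochastic gradients, the answer becomes $\tilde\Theta(\sqrt{d\Lambda}+dN_*/N)$, where $N_*$ is the usual statistical sample size. The upper bound is attained by a polynomial time first-order method, FedDA-ST. The lower bound holds for every randomized protocol, with any number of rounds and unlimited local computation.

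## 1 Introduction

When a model has many parameters and few of them matter, $\ell_1$ geometry gives convergence rates that are only logarithmic in the dimension. Yuan et al. (2021) and Bao et al. (2022) developed federated dual averaging (FedDA) for sparse problems. Liang, Peng and Zhang (2023) added gradient tracking, which removes the effect of heterogeneity and gives $\tilde O(\Lambda)$ rounds. They asked for the best possible communication complexity. They also left two tasks open: an accelerated method, and a lower bound suited to high dimension.

Their number of rounds is nearly dimension-free, but each round carries $d$ real numbers. A lower bound for arbitrary algorithms must take message length into account, since otherwise a client could send its whole objective at once. We therefore study the question in the following form.

***How many bits does high dimensional federated optimization require, if any protocol is allowed?***

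One might expect $\tilde\Theta(s)$, the length of the solution, or at least $d$, the length of one gradient. The answer lies between the two.

### 1.1 Contribution

1. We propose FedDA with Sketched Tracking (FedDA-ST). With one setting of its parameter, it takes the accelerated number of rounds and has linear speedup in $M$, and the *whole run* costs $\tilde O(d)$ bits per client. With another, the whole run costs $\tilde O(\sqrt{d\Lambda})$ bits.
2. We prove a matching lower bound with no restriction on the algorithm. It is tight in the number of clients, the dimension, the sparsity, the condition number, the accuracy and the sample budget.

| Method | Rounds | Communication per client | Leading term of total samples |
|---|---|---|---|
| FedDA-GT and its multistep version (Liang et al., 2023) | $\Lambda$ | $d\Lambda$ | $MN_*$ |
| Accelerated mirror descent (Lan, 2012) with minibatches and restarts | $\sqrt\Lambda$ | $d\sqrt\Lambda$ | $N_*$ |
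| FedDA-ST, $W=1$ | $\sqrt\Lambda$ | $d$ | $N_*$ |
| FedDA-ST, $W=\sqrt{d/\Lambda}$ | $(d\Lambda)^{1/4}$ | $\sqrt{d\Lambda}$ | $N_*\sqrt{d/\Lambda}$ |
| Lower bound | any | $\sqrt{d\Lambda}+dN_*/N$ | $N\ge N_*$ |

*Table 1. Complexities for $\Lambda\le d$, without logarithmic factors.*

## 2 Problem Formulation

Client $m\in[M]$ has a function $f_m:\mathbb R^d\to\mathbb R$. The average $f=\frac1M\sum_mf_m$ has a global minimizer $w^*$ with $\|w^*\|_1\le B$. No similarity between clients is assumed.

We use the coordinator model. Each client exchanges bits with a server over a private link, and the history of a link determines who speaks next on it. The server outputs $\hat w$. We count the worst-case total number of bits in both directions, and *bits per client* means this total divided by $M$. A sample budget $N$ allows each client $N/M$ stochastic gradients. A protocol must succeed with probability at least $2/3$.

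**Notation.** Logarithms are natural, and $e_j$ is the $j$-th basis vector. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(Md\Lambda)$, and also of $\log(B^2/\varepsilon)$ in task (S) below.

### 2.1 Basic Assumptions

**Assumption 1 (Convexity).** Every $f_m$ is convex.

**Assumption 2 (Smoothness).** $\|\nabla f_m(w)-\nabla f_m(v)\|_\infty\le L\|w-v\|_1$ for all $m,w,v$.

**Assumption 3 (Sub-Gaussian noise).** Oracle calls use independent randomness. Every coordinate $\zeta$ of the gradient error satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

**Assumption 4 (Strong convexity and sparsity).** Every $f_m$ is $\mu$-strongly convex in $\|\cdot\|_2$, and $w^*$ is $s$-sparse. We write $\kappa=L/\mu$.

Assumptions 1–3 are those of Liang et al. Assumption 4 is the global form of their local strong convexity condition. We consider two tasks.

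- **(C)** Under Assumptions 1–3, achieve $f(\hat w)-f(w^*)\le\varepsilon$. Here $\Lambda=LB^2/\varepsilon\geq 1$ and $N_*=\sigma^2B^2/\varepsilon^2$.
- **(S)** Under Assumptions 1–4, achieve $\|\hat w-w^*\|_1^2\le\varepsilon$, where $\varepsilon\le B^2/16$. Here $\Lambda=s\kappa$ and $N_*=s^2\sigma^2/(\mu^2\varepsilon)$.

### 2.2 Mirror Map

We use the dual potential $h^*(z)=\log\sum_j(e^{z_j}+e^{-z_j})$. It satisfies $h^*(z)\ge\|z\|_\infty$ and is $1$-smooth in $\|\cdot\|_\infty$. Its gradient is the mean of the *Gibbs law at $z$*, which draws $\pm e_j$ with probability proportional to $e^{\pm z_j}$.

## 3 Algorithm

Replace $f_m$ by $f_m(B\,\cdot)/\varepsilon$. Then $B=\varepsilon=1$, $L=\Lambda$ and $\sigma^2=N_*$.

Fix $W\in[1,d]$ and put $\Gamma=2\log(2d)+2$. Let $H$ be the least positive integer with $4^{H-1}\ge320\,\Gamma L(1+WH)$, and set
$$R=2^{H-1},\quad \beta=1+WH,\quad \eta=\frac1{8\beta L},\quad k=12R,$$
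$$\rho=\frac1{4M\sqrt{\beta R}},\quad K=1+\Big\lfloor\frac{16\beta\eta^2R^3\sigma^2\log(2d)}M\Big\rfloor .$$
The weights are $\alpha_t=\eta t$, $A_t=\sum_{i\le t}\alpha_i$ and $\theta_t=\alpha_t/A_t=2/(t+1)$.

### 3.1 Damped Federated Dual Averaging

The dual iterate is $z_t=\sum_mz_t^m$. Client $m$ stores $z_t^m$, and the sum is never assembled.

For $0\le\ell<H$, let $t_\ell=2^\ell\lfloor(t-1)/2^\ell\rfloor$. Iteration $t$ uses the potential
$$\Phi_t(z)=h^*(z)+\frac W{2d}\sum_{\ell=0}^{H-1}\|z-z_{t_\ell}\|_2^2 .$$
It is convex and $\beta$-smooth in $\|\cdot\|_\infty$. Its second term resists movement of the dual iterate on every time scale.

The routine $\mathrm{Sample}_t(z)$ returns $\frac1k\sum_{i=1}^k(X_i+Y_i)$, with all summands independent. Each $X_i$ has the Gibbs law at $z$. Each $Y_i$ equals $W\big[\sum_\ell(z-z_{t_\ell})\big]_je_j$ for a uniformly random $j$. The result is a $2k$-sparse unbiased estimate of $\nabla\Phi_t(z)$.

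> **Algorithm 1 (FedDA-ST).** Set $w_0=0$ and $z_0^m=0$. For $t=1,\dots,R$:
> 1. The server broadcasts $\hat p_t=\mathrm{Sample}_t(z_{t-1})$. Set $y_t=(1-\theta_t)w_{t-1}+\theta_t\hat p_t$.
> 2. Client $m$ averages $K$ stochastic gradients at $y_t$ and multiplies by $\alpha_t/M$. It rounds each coordinate without bias to an adjacent point of $\rho\mathbb Z$. It subtracts the result from $z_{t-1}^m$ to get $z_t^m$.
> 3. The server updates its tracker $\hat z_t$.
> 4. The server broadcasts $\hat q_t=\mathrm{Sample}_t(z_t)$. Set $w_t=(1-\theta_t)w_{t-1}+\theta_t\hat q_t$.
>
> Output $w_R$.

### 3.2 Participation of Sketched Tracking

**Measurements.** To learn an integer linear combination of coordinates of $z_0,\dots,z_t$, the server asks each client for its own term, in units of $\rho$ and modulo an integer $Q$. It then adds the residues. Only the sum has to fit in the range, so heterogeneity costs nothing.

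**The tracker.** A *dyadic interval* is $I=(u,v]=(i2^\ell,(i+1)2^\ell]\subseteq(0,R]$, and its increment is $z_I=z_v-z_u$. When $I$ ends, the server estimates $\|z_I\|_2^2$. It then requests a sketch just wide enough to give $\|\hat z_I-z_I\|_\infty\le1/H$ (Lemma A.2). The tracker $\hat z_t$ is the sum of the $\hat z_I$ over the binary decomposition of $(0,t]$. Hence $\|\hat z_t-z_t\|_\infty\le1$ when the sketches succeed.

**Sampling.** Each $Y_i$ takes one measurement. For the $X_i$, the server draws $30k$ proposals $\pm e_j$ from the Gibbs law at $\hat z$. It measures each $z_j$ and accepts with probability $e^{\pm(z_j-\hat z_j)-1}\in[e^{-2},1]$. Accepted proposals have exactly the Gibbs law at $z$, and the first $k$ are used.

## 4 Rate of Convergence under Convexity

**Theorem 4.1.** *For every $W\in[1,d]$, FedDA-ST solves task (C) with probability at least $0.9$, using*
$$\tilde O(\sqrt{W\Lambda})\text{ rounds},\qquad \tilde O\Big(\frac dW+W\Lambda\Big)\text{ bits per client},\qquad \tilde O\big(WN_*+M\sqrt{W\Lambda}\big)\text{ samples in total}.$$

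**Remark 1 (Decentralized networks).** Every exchange is a broadcast or a sum modulo $Q$. On a connected graph, the root of a breadth-first tree can therefore act as the server. Each tree edge carries the stated number of bits per client, and the number of rounds grows by a factor of the order of the diameter.

## 5 An Overview of the Proof Procedure

Sketching $z_I$ costs about $1+\|z_I\|_2^2$ measurements. We therefore need to control the squared movement of $z$ on all time scales:
$$V_t=\sum_{\text{dyadic }(u,v]}\|z_{\min(v,t)}-z_{\min(u,t)}\|_2^2 .$$
The damping term places this quantity inside the Lyapunov function
$$\mathcal E_t=A_t\big(f(w_t)-f(w^*)\big)+\big(h^*(z_t)-\langle z_t,w^*\rangle\big)+\frac W{2d}V_t .$$
Damping may push $w_t$ far outside the $\ell_1$-ball. All three terms are still nonnegative, because $w^*$ is a global minimizer and $\|w^*\|_1\le1$.

**Lemma 5.1.** *If every call to* Sample *has the law specified in Section 3.1, then $\mathbb E\mathcal E_R\le\Gamma$.*

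This one inequality bounds both the optimization error and the total sketch width, which is $\tilde O(d/W)$. Sampling costs $\tilde O(kR)=\tilde O(W\Lambda)$ bits. The two costs balance at $W=\sqrt{d/\Lambda}$. The proofs are in Appendix B.

## 6 Strong Convexity and Optimality

### 6.1 Restarting

We restart the method and sparsify after each stage, as Juditsky et al. (2023) and Liang et al. (2023) do.

**Theorem 6.1.** *For every $W\in[1,d]$, restarted FedDA-ST solves task (S) with the guarantees of Theorem 4.1, where now $\Lambda=s\kappa$ and $N_*=s^2\sigma^2/(\mu^2\varepsilon)$.*

### 6.2 Lower Bound

**Theorem 6.2.** *There are universal constants $C_0,c>0$ with the following property. Suppose*
$$M\ge3,\qquad C_0\log d\le\kappa\le d/s,\qquad s\log(d/s)\ge C_0\log(Md).\tag{1}$$
*Consider a protocol with sample budget $N\le\infty$, possibly using public randomness. Suppose that on every instance of Assumptions 1–4 it achieves, with probability at least $2/3$,*
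$$\|\hat w-w^*\|_1\le B/4\quad\text{or}\quad f(\hat w)-f(w^*)\le\mu B^2/(16s).$$
*Then its total number of bits is at least*
$$cM\left(\frac{\sqrt{ds\kappa}}{\log^2d}+d\min\Big\{1,\frac{s^2\sigma^2}{\mu^2B^2N}\Big\}\right).$$
*The first term holds even if every client knows its function exactly.*

For $M\le d$, the last condition in (1) holds once $s$ exceeds a universal constant.

**Corollary 6.3 (Optimal communication).** *For task (S), assume (1). For task (C), assume $M\ge3$ and $32C_0^2\log^2(Md)\le\Lambda\le d$. Let $N$ exceed $N_*+M(d\Lambda)^{1/4}$ by a sufficiently large polylogarithmic factor. Then the optimal number of bits per client is*
$$\tilde\Theta\Big(\sqrt{d\Lambda}+\frac{dN_*}N\Big).$$

*Proof.* For the upper bound, take $W$ to be the smaller of $\sqrt{d/\Lambda}$ and $N/(N_*\cdot\mathrm{polylog})$. For the lower bound in (S), apply Theorem 6.2 with radius $4\sqrt\varepsilon$. In (C), apply it with $s=\lceil C_0\log(Md)\rceil$ and $\mu=16s\varepsilon/B^2$. Then $s\kappa=\Lambda/16$ and (1) holds. ∎

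### 6.3 Proof Sketch

The linear part of the hard objective consists of spikes on the support of $w^*$ and small noise on half of the coordinates. It is split among the clients in random shares. If the spikes are $k$ times the noise, locating them directly costs $d/k^2$ bits.

For $w^*$ to be exactly sparse, the noise must be cancelled at $w^*$. Two groups of clients hold tables that prescribe a gradient for every candidate minimizer. The two rows indexed by $w^*$ add up to the noise. Smoothness permits table entries about $\sqrt\kappa$ times the spikes, so recognizing the right row from the noise costs about $s\kappa k^2$ bits.

A third group does not know which coordinates are noisy, so it cannot leave them out of its messages. Balancing the two costs gives $\sqrt{ds\kappa}$. Appendix C shows that no protocol does better.

## 7 Related Work

The bit complexity of convex optimization goes back to Tsitsiklis and Luo (1987). Alistarh and Korhonen (2021) proved an $\tilde\Omega(Md)$ bound for dense minimizers, and noted that their technique does not capture the condition number. Vempala et al. (2020) and Ghadiri et al. (2024) treat regression and linear programming, with protocols that cost at least linearly in $d$. The round lower bounds of Arjevani and Shamir (2015) restrict the form of the algorithm.

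Ivkin et al. (2019) and Rothchild et al. (2020) apply CountSketch to accumulated gradients under Euclidean assumptions. Yue et al. (2023) send $\tilde O(\sum_i\sqrt{\lambda_i/\mu})$ numbers for quadratics with Hessian eigenvalues $\lambda_i\ge\mu$, and this sum is at least $d$. We know of no earlier bound sublinear in $d$ under Assumptions 1–3.

The term $dN_*/N$ is the trade-off of Braverman et al. (2016) for sparse mean estimation, which we extend to the full range by using heterogeneity. Acharya et al. (2021) study related limits for stochastic oracles. Those bounds come from sampling noise, whereas our term $\sqrt{d\Lambda}$ persists with exact gradients.

Several of our tools are borrowed.

- The outer iteration is standard acceleration (Nesterov, 2005; Lan, 2012), with the inexact oracle argument of Devolder et al. (2014).
- Sparse sampling is Maurey's method (Pisier, 1981).
- Tracking a vector through sketches of its increments is used in interior point methods (van den Brand et al., 2020), and modular messages by Lu and De Sa (2020).
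- Lemma C.2 adapts the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004), with the direct sum of Barak et al. (2010).
- The tables are inspired by cheat sheets (Aaronson et al., 2016; Anshu et al., 2016).
- Isolating one link follows Phillips et al. (2012).

The new ingredients are the multiscale damping, the encoding of tables as smooth convex functions, and the proof that the planted rows cannot be exploited.

## 8 Conclusion and Future Work

High dimensional federated optimization costs $\tilde\Theta(\sqrt{d\Lambda})$ bits per client, and a first-order method attains the whole trade-off between bits and samples. We have not shown that our round counts are optimal for a given number of bits. Our matching bounds also leave out $\Lambda>d$, the case of two clients, and merely local strong convexity. Finally, the hard functions are highly heterogeneous and have exponentially long descriptions, so particular models may be cheaper.

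## Appendix A. Auxiliary Lemmas

Write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

**Lemma A.1** (Nesterov, 2018, Theorem 2.1.5). *If $F$ is convex and $L$-smooth in a norm, then*
$$\tfrac1{2L}\|\nabla F(x)-\nabla F(y)\|_*^2\le D_F(x,y)\le\tfrac L2\|x-y\|^2 .$$

**Lemma A.2** (Alon et al., 1999; Charikar et al., 2004). *Fix $v\in\mathbb R^d$ and an integer $J\ge1$. Each of the following can be computed, with failure probability at most $\delta$, from inner products of $v$ with random vectors in $\{-1,0,1\}^d$:*

1. *a number in $[\|v\|_2^2,2\|v\|_2^2]$, from $O(\log(1/\delta))$ inner products;*
2. *a vector $\hat v$ with $\|\hat v-v\|_\infty\le\|v\|_2/\sqrt J$, from $O(J\log(d/\delta))$ inner products.*

*The random vectors are described by $\mathrm{polylog}(dJ/\delta)$ bits.*

**Lemma A.3.** *Let $y=\bar y+\sum_i\Delta_i$, where the $\Delta_i$ are independent and centered. Then both $\mathbb ED_f(\bar y,y)$ and $\mathbb Ef(y)-f(\bar y)$ are at most $L\sum_i\mathbb E\|\Delta_i\|_1^2$.*

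*Proof.* Both quantities are nonnegative. Since $y-\Delta_i$ is independent of $\Delta_i$, their sum is
$$\mathbb E\langle\nabla f(y),y-\bar y\rangle=\sum_i\mathbb E\langle\nabla f(y)-\nabla f(y-\Delta_i),\Delta_i\rangle .$$
Now apply Assumption 2. ∎

Let $\mathrm{hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Recall that $\mathrm{TV}\le\mathrm{hel}$ and $\mathrm{hel}^2\le\mathrm{KL}$. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma A.4.**

1. *A random binary string $\Pi$ has $\mathrm{Ent}(\Pi)\le2\mathbb E|\Pi|+1$.*
2. *If $P\le nP'$, then $\mathrm{KL}(P\|P')\le(1+\log n)\mathrm{TV}(P,P')$.*
3. *If the set $S(V)$ always has measure at most $\delta$ under the law of $Z$, then $\mathbb P(Z\in S(V))\le(I(Z;V)+1)/\log(1/\delta)$.*
4. *If a family of laws has the product form $P_{y,b}(\pi)=F_\pi(y)G_\pi(b)$, then $\mathrm{hel}^2(P_{y,b},P_{y,b'})\le2\,\mathrm{hel}^2(P_{y,b},P_{y',b'})$.*

*Proof.* (1) Use Gibbs' inequality and $\sum_\pi e^{-2|\pi|-1}<1$.

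(2) We have $t\log t\le(1+\log n)(t-1)_+$ on $[0,n]$.

(3) This is Fano's inequality. Apply data processing for KL to the indicator of the event, under the joint law and the product law.

(4) The AM–GM inequality applied to $F_\pi(y)$ and $F_\pi(y')$ gives
$$\mathrm{hel}^2(P_{y,b},P_{y,b'})+\mathrm{hel}^2(P_{y',b},P_{y',b'})\le2\,\mathrm{hel}^2(P_{y,b},P_{y',b'}).\qquad∎$$

## Appendix B. Convergence Rate of FedDA-ST

### B.1 Proof of Lemma 5.1

All iterates have finite second moments, by induction. Fix $t$ and write
$$p=\nabla\Phi_t(z_{t-1}),\qquad q=\nabla\Phi_t(z_t),\qquad \nu_t=z_{t-1}-z_t-\alpha_t\nabla f(y_t),$$
$$\bar y=(1-\theta_t)w_{t-1}+\theta_tp,\qquad \bar w=(1-\theta_t)w_{t-1}+\theta_tq .$$
Note that $LA_t\theta_t^2\le2L\eta=1/(4\beta)$.

**Primal step.** The function $D_f(\cdot,y_t)$ is $L$-smooth. By Lemma A.1, its gradient at $\bar y$ has squared $\ell_\infty$-norm at most $2LD_f(\bar y,y_t)$. Hence
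$$D_f(\bar w,y_t)\le2D_f(\bar y,y_t)+L\theta_t^2\|q-p\|_1^2 .$$
The tangent plane of $f$ at $y_t$ lies below $f$ at $w_{t-1}$ and at $w^*$. Therefore
$$\begin{aligned}A_t(f(\bar w)-f(w^*))\le{}&A_{t-1}(f(w_{t-1})-f(w^*))+\alpha_t\langle\nabla f(y_t),q-w^*\rangle\\&+2A_tD_f(\bar y,y_t)+\tfrac1{4\beta}\|q-p\|_1^2 .\end{aligned}\tag{2}$$

**Dual step.** Lemma A.1 applied to $\Phi_t$, and Young's inequality, give
$$\langle z_{t-1}-z_t,q\rangle\le\Phi_t(z_{t-1})-\Phi_t(z_t)-\tfrac1{2\beta}\|q-p\|_1^2,$$
$$-\langle\nu_t,q-p\rangle\le\beta\|\nu_t\|_\infty^2+\tfrac1{4\beta}\|q-p\|_1^2 .$$
Only the dyadic intervals containing $t$ contribute to $V_t-V_{t-1}$, and their left endpoints are the $t_\ell$. Thus
$$\Phi_t(z_t)-\Phi_t(z_{t-1})=h^*(z_t)-h^*(z_{t-1})+\tfrac W{2d}(V_t-V_{t-1}).$$
Substitute these three relations into (2). The terms in $\|q-p\|_1^2$ cancel, leaving
$$\mathcal E_t-\mathcal E_{t-1}\le A_t\big(2D_f(\bar y,y_t)+f(w_t)-f(\bar w)\big)+\beta\|\nu_t\|_\infty^2-\langle\nu_t,p-w^*\rangle .\tag{3}$$
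The last term has mean zero.

**Sampling error.** Consider the call at $z=z_r$, where $r\in\{t-1,t\}$, and condition on everything before it. Then
$$\mathbb E\|Y_i\|_1^2\le\frac{W^2H}d\sum_\ell\|z_r-z_{t_\ell}\|_2^2\le\frac{W^2H}dV_r\le2\beta\mathcal E_r .$$
Also $\|X_i\|_1=1$, and centering multiplies a second moment by at most $4$. So the bound in Lemma A.3 is at most $L\theta_t^2(4+8\beta\mathcal E_r)/k$. The first term on the right of (3) therefore has mean at most $(3+4\mathbb E\mathcal E_{t-1}+2\mathbb E\mathcal E_t)/k$. With $k=12R$,
$$\Big(1-\frac1{6R}\Big)\mathbb E\mathcal E_t\le\Big(1+\frac1{3R}\Big)\mathbb E\mathcal E_{t-1}+\frac1{4R}+\beta\,\mathbb E\|\nu_t\|_\infty^2 .\tag{4}$$

**Gradient error.** Each coordinate $\zeta_j$ of the averaged oracle error is sub-Gaussian with variance proxy $v=\sigma^2/(MK)$. Hence $\mathbb Ee^{\zeta_j^2/(4v)}\le\sqrt2$, and so $\mathbb E\max_j\zeta_j^2\le4v\log(2d)$. Rounding adds at most $M\rho$ to each coordinate of $\nu_t$. Therefore
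$$\beta\sum_t\mathbb E\|\nu_t\|_\infty^2\le\frac{8\beta\eta^2R^3\sigma^2\log(2d)}{MK}+2\beta RM^2\rho^2\le\frac58 .$$
Finally, $\mathcal E_0=\log(2d)$ and $(1+\frac1{3R})^R(1-\frac1{6R})^{-R}\le\frac65e^{1/3}<2$. Iterating (4) proves the lemma. ∎

### B.2 Proof of Theorem 4.1

The choice of $H$ gives $H=O(\log(d\Lambda))$, $A_R\ge20\Gamma$ and $\eta R^2\le160\Gamma$. So $R=\tilde O(\sqrt{W\Lambda})$. Each iteration takes $O(1)$ rounds, and the number of samples is $MKR\le MR+\tilde O(W\sigma^2)$.

For each of the fewer than $2R$ dyadic intervals, apply Lemma A.2 with fresh randomness and $\delta=1/(400R)$. Take $J=1+\lceil H^2\hat V_I\rceil$, where $\hat V_I$ is the estimate of $\|z_I\|_2^2$.

Consider an *ideal run* in which sums are not reduced modulo $Q$. If a sketch has failed, or fewer than $k$ proposals are accepted, the ideal run is given fresh exact Gibbs samples. Conditional on their number, accepted proposals are independent with the Gibbs law. So Lemma 5.1 applies to the ideal run. Three events can go wrong:

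- $\mathcal E_R>20\Gamma$, with probability at most $1/20$;
- some sketch fails, with probability at most $1/100$;
- some call with a correct tracker accepts fewer than $k$ proposals, with probability at most $2Re^{-k}<10^{-4}$ by Chernoff's bound.

Suppose none of them occurs. Then $f(w_R)-f(w^*)\le1$ and $\sum_I\|z_I\|_2^2=V_R\le40\Gamma d/W$. The sketches use $\tilde O(R+d/W)$ measurements. The calls to Sample use $O(R^2)$ measurements, indices and broadcast values.

Every $z_t$ is a sum of at most $H$ dyadic increments. Every measured quantity is therefore at most $2H^2\sqrt{dV_R}$ in absolute value, and a modulus $Q=\mathrm{poly}(Md\Lambda)$ recovers all of them exactly.

The real protocol uses this $Q$ and stops if it exceeds the resulting bit budget. Outside the three events it coincides with the ideal run. ∎

### B.3 Proof of Theorem 6.1

Stage $i=0,1,\dots$ starts from a center within $\ell_1$-distance $B_i=2^{-i}B$ of $w^*$. Translate the center to the origin and run FedDA-ST to accuracy $\mu B_i^2/(576s)$. For this run, the parameter $\Lambda$ of task (C) equals $576s\kappa$.

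Let $w$ be the output, and let $w'$ keep its $s$ largest coordinates in absolute value. Since $\|w'-w\|_2\le\|w^*-w\|_2$, a successful run gives
$$\|w'-w^*\|_1^2\le8s\|w-w^*\|_2^2\le\frac{16s}\mu\big(f(w)-f(w^*)\big)\le\frac{B_i^2}{36}.$$

There are $n=\lceil\log_2(B/\sqrt\varepsilon)\rceil$ stages. In each, run $O(\log(2n))$ independent copies. With probability at least $1-1/(10n)$, a strict majority of the points $w'$ lie within $B_i/6$ of $w^*$. Take as the next center any $w'$ that lies within $B_i/3$ of a strict majority. Such a point then exists and is within $B_i/2$ of $w^*$.

Stage $i$ uses $\tilde O(Ws^2\sigma^2/(\mu^2B_i^2)+M\sqrt{Ws\kappa})$ samples, and $B_i^2>\varepsilon$. Summing the costs over the stages proves the theorem. ∎

## Appendix C. Proof of the Lower Bound

Auxiliary symbols in this appendix are local to it. Rescale so that $\mu=1$ and $B=s$. This replaces $\sigma$ by $\sigma s/(\mu B)$.

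Let $n=\lfloor d/(2s)\rfloor$ and $D=sn\in[d/4,d/2]$. For large $C_0$, condition (1) makes $d$ large and gives
$$n\ge256,\qquad n^{s/2}\ge(Md)^{C_0/4}.\tag{5}$$

We use $2D$ coordinates, arranged in $D$ pairs. The other coordinates carry only the term $\frac12\|w\|_2^2$. Let $\mathbf i_0,\mathbf i_1$ be the standard basis of $\mathbb R^2$. For $\chi\in\{0,1\}^D$ and $x,y\in\mathbb R^D$, let $[x,y]_\chi$ be the vector whose $j$-th pair is $x_j\mathbf i_{1-\chi_j}+y_j\mathbf i_{\chi_j}$.

Split $[D]$ into $s$ blocks of size $n$. Let $\mathcal X$ be the set of the $n^s$ binary vectors with exactly one $1$ in each block. Given an integer $k\ge1$ and $\varsigma>0$, draw independently
$$X\sim\mathrm{Unif}(\mathcal X),\quad\chi\sim\mathrm{Unif}\{0,1\}^D,\quad\xi\sim\mathrm{Unif}\{\pm1\}^D,\quad r\sim\mathcal N(0,\varsigma^2I_D).$$
Put $u_1=r$ and $u_2=\xi-r$, and let $\lambda_i$ be the law of $(X,u_i)$. We consider two noise models:

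- **(a)** $g=[2kX,\xi]_\chi$;
- **(b)** $g=[2kX,0]_\chi+\zeta$, with an independent $\zeta\sim\mathcal N(0,I_{2D})$.

### C.1 Tables as Convex Functions

**Lemma C.1.** *Let $\gamma\ge1$ and $T:\{0,1\}^D\to[-\gamma,\gamma]^D$. There is a convex function $\psi_T$ on $\mathbb R^D\times\mathbb R^D$, with $\ell_1$-smoothness at most $9\gamma^2\log(4D)$, such that $\nabla\psi_T(x,0)=(x,T(x))$ for all $x\in\{0,1\}^D$.*

*Proof.* Let $\beta=2\log(4D)$ and $\delta=1/(4D+1)$. Let $\mathsf K$ be the Markov operator on the cube that flips each bit independently with probability $\delta$. Then $\|\mathrm{Id}-\mathsf K\|_{\infty\to\infty}\le2D\delta\le1/2$. Hence $\tilde T=\mathsf K^{-1}T$ exists and has entries in $[-2\gamma,2\gamma]$. Define
$$\psi_T(w',w'')=\frac1\beta\log\sum_{y\in\{0,1\}^D}e^{\beta\langle y,\,w'-\mathbf 1/2\rangle+\beta\langle\tilde T(y),\,w''\rangle}+\delta\|w'\|_2^2-\delta\langle\mathbf 1,w'\rangle .$$
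At $(x,0)$, the normalized weights in the sum are $\mathsf K(x,\cdot)$. So the first term has gradient $(\delta\mathbf 1+(1-2\delta)x,\ T(x))$. The other two terms correct its first component to $x$.

The Hessian of the first term is $\beta$ times a covariance matrix of $(y,\tilde T(y))$. Hence every entry of $\nabla^2\psi_T$ is at most $4\beta\gamma^2+2\delta$ in absolute value. ∎

### C.2 A Two-Party Information Bound

Fix $P>0$, and let $a$ be uniform on the torus $(\mathbb R/P\mathbb Z)^{2D}$, independently of everything else. Alice holds $Y=(\chi,a)$, and Bob holds $b=a+g\bmod P$. Consider a deterministic protocol, defined on all inputs, whose transcript $\Pi$ has entropy at most $\mathsf h$. Alice's view is $V=(Y,\Pi)$.

**Lemma C.2.** *In both noise models, $I(X;V)\le110\,k\,s\log n\,\sqrt{\mathsf h/D}$.*

*Proof.* **Step 1: isolating one pair.** Given $X$, the pairs $(Y_j,b_j)$ are independent. Put $U_j=(Y_{<j},b_{>j})$ and
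$$\iota_j(x)=I(Y_j;\Pi\mid b_j,U_j,X=x)+I(b_j;\Pi\mid Y_j,U_j,X=x).$$
By independence, the two terms are at most $I(Y_j;\Pi\mid Y_{<j},b,X=x)$ and $I(b_j;\Pi\mid Y,b_{>j},X=x)$. The chain rule gives $\sum_j\mathbb E\iota_j(X)\le2\mathsf h$.

Fix $x$ and $j$ with $x_j=0$, and condition on $U_j$. The remaining inputs $Y_{>j}$ and $b_{<j}$ are independent of each other and of the $j$-th pair. Let $P_{y,b}$ be the transcript law when the $j$-th inputs are set to $(y,b)$. Each transcript corresponds to a rectangle of inputs, so $P_{y,b}$ has the product form of Lemma A.4(4).

Let $P_{y,\cdot}$ and $P_{\cdot,b}$ be the transcript laws given $Y_j=y$ and given $b_j=b$, respectively. Define
$$\mathcal D(y,b)=\mathrm{KL}(P_{y,b}\|P_{y,\cdot})+\mathrm{KL}(P_{y,b}\|P_{\cdot,b}).$$
Its mean, taken over $U_j$ as well, is $\iota_j(x)$. If two input pairs $Z,Z'$ agree on one player's input, the triangle inequality gives
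$$\mathrm{hel}(P_Z,P_{Z'})\le\sqrt{\mathcal D(Z)}+\sqrt{\mathcal D(Z')}.$$

**Step 2: adding a spike.** Let $Z_0=(Y_j,b_j)$ be the true pair, and let $\mathbf i=\mathbf i_{1-\chi_j}$. Take $\omega=0$ in model (a). In model (b), take $\omega$ uniform on $[-1,1]^2$ and independent. For $0\le l<k$, define
$$y_l=\big(1-\chi_j,\ b_j-\omega+(2l+1)\mathbf i\big),$$
$$Z_{2l+1}=(y_l,\ b_j+2l\,\mathbf i),\qquad Z_{2l+2}=(y_l,\ b_j+(2l+2)\mathbf i).$$
Consecutive pairs in this sequence agree on one player's input.

In each of $Z_1,\dots,Z_{2k}$, the type bit and Bob's input are uniform and independent, and the noise is $\omega\pm\mathbf i$. In model (a), this law is at most twice the true law. In model (b), it is at most $20$ times the true law, since $\frac14\le20e^{-5/2}/(2\pi)$. Summing along the path and using Lemma A.4(4),
$$\mathbb E\,\mathrm{hel}\big(P_{Y_j,b_j},P_{Y_j,b_j+2k\mathbf i}\big)\le\sqrt2\cdot4k\sqrt{20\,\iota_j(x)}\le26k\sqrt{\iota_j(x)} .$$

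For any binary vector $x$, let $\mathsf V^x$ be the law of $V$ when $X$ is replaced by $x$. Changing $x$ to $x+e_j$ only adds $2k\mathbf i$ to $b_j$. Given $(U_j,Y_j,\Pi)$, the law of $Y_{>j}$ does not depend on $b_j$, by the rectangle property. Hence
$$\mathrm{TV}(\mathsf V^x,\mathsf V^{x+e_j})\le26k\sqrt{\iota_j(x)} .$$

**Step 3: moving a spike.** Let $j$ be uniform in $[D]$. Obtain $X'$ from $X$ by moving the $1$ in the block of $j$ from its position $j'$ to $j$. The pairs $(X,j)$ and $(X',j')$ have the same law. If $j\ne j'$, then $X+e_j=X'+e_{j'}$, and otherwise $X'=X$. By Step 2 and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\mathsf V^X,\mathsf V^{X'})\le52k\sqrt{2\mathsf h/D}.$$
The blocks $X^{(l)}$ of $X$ are independent. Lemma A.4(2) and convexity of TV therefore give
$$I(X;V)\le\sum_{l=1}^sI(X^{(l)};V\mid X^{(-l)})\le s(1+\log n)\,\mathbb E\,\mathrm{TV}(\mathsf V^X,\mathsf V^{X'}).$$
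The lemma follows because $n\ge256$. ∎

**Lemma C.3.** *In both models, $I(u_1;V\mid X)=0$. In model (a), $I(u_2;V\mid X)\le4\mathsf h/\varsigma^2$.*

*Proof.* The vector $r$ is independent of $(X,V)$, which gives the first claim.

For the second, condition on $(X,Y)$, which is independent of $(\xi,r)$. Then $\Pi$ is a function of $\xi$. The chain rule and data processing give $I(u_2;\Pi)\le\sum_jI(u_{2,j};\Pi,\xi_{<j})$.

Let $m_j=\mathbb E[\xi_j\mid\Pi,\xi_{<j}]$. Given $(\Pi,\xi_{<j})$, the density of $u_{2,j}$ relative to its prior is $1+m_j\tanh(u/\varsigma^2)$. Bounding KL by the chi-square divergence,
$$I(u_{2,j};\Pi,\xi_{<j})\le\mathbb Em_j^2\cdot\min\Big\{1,\frac{\varsigma^2+1}{\varsigma^4}\Big\}\le\frac{2\,\mathbb Em_j^2}{\varsigma^2}.$$
Pinsker's inequality gives $\sum_j\mathbb Em_j^2\le2I(\xi;\Pi)$. Averaged over $(X,Y)$, this is at most $2\mathsf h$. ∎

### C.3 From One Link to All Clients

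Split the clients into groups $G_1,G_2,G_3$, with $|G_1|=|G_2|=\lfloor M/3\rfloor\ge M/5$. Put $\tau=3/(2k)$, and give client $m$ the share
$$v_m=v_m^0+\tau g/M .$$
Here $v^0$ is an independent isotropic Gaussian on the subspace $\sum_mv_m^0=0$. Its variance is taken sufficiently large in terms of $M,d,k$.

**Lemma C.4.** *Consider a deterministic protocol with at most $\mathsf C\le Md$ bits and full transcript $\Pi$. Clients in $G_3$ see only their shares. The other clients may also see $\chi$, and auxiliary data independent of all the variables above. Let $S$ be a set determined by $\Pi$, $\chi$ and the shares outside $G_3$, with $\lambda_i(S)\le n^{-s/2}$. Then, with $\mathsf h=6\mathsf C/M+3$,*
$$\mathbb P\big((X,u_i)\in S\big)\le0.01+\frac2{s\log n}+220k\sqrt{\frac{\mathsf h}D}+\mathbb 1_{i=2}\,\frac{8\mathsf h}{\varsigma^2s\log n}.\tag{6}$$
*This holds for $i=1$ in both models, and for $i=2$ in model (a).*

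*Proof.* Some $m\in G_3$ has expected link length at most $3\mathsf C/M$. Let Bob play this client. Let Alice play the server and all other clients. They use $v^0$ and the auxiliary data as public coins.

Let $\bar a,\bar b\in[0,P)^{2D}$ represent their torus inputs. Bob uses the share $v_m^0+\tau\bar b$. Alice gives one other client $m'$ the share $v_{m'}^0-\tau\bar a$, and gives the rest their entries of $v^0$.

We have $\bar b-\bar a=g$ except with probability $\mathbb E\|g\|_1/P$. When this equality holds, the simulated shares differ from the true ones by a bounded translation of $v^0$ within its subspace. Take $P$ large, and then take the variance of $v^0$ large. The two joint laws of $(X,\chi,\xi,r)$ and the shares are then within total variation $1/(100Md)$.

In the simulation, the expected link length is therefore at most $3\mathsf C/M+1$. By Lemma A.4(1), its entropy given the coins is at most $\mathsf h$. Alice can compute $S$. For each value of the coins, apply Lemmas C.2 and C.3, followed by Lemma A.4(3). The resulting bound is concave in the entropy, so averaging over the coins gives (6). ∎

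**The output list.** Let $S_0$ be the set of $x\in\mathcal X$ with
$$\|\hat w-[x,0]_\chi\|_1\le s/4\quad\text{or}\quad\|\hat w-[x,0]_\chi\|_2^2\le s/8 .$$
If $w^*=[X,0]_\chi$, then success implies $X\in S_0$, by strong convexity. Two vectors satisfying the same one of these conditions differ in at most $s/4$ blocks. Hence $S_0$ has uniform measure at most $2\cdot2^sn^{-3s/4}\le n^{-s/2}$. So (6) with $i=1$ bounds $\mathbb P(X\in S_0)$.

### C.4 The Term $\sqrt{ds\kappa}$

**The instance.** Use model (a) with
$$k=\Big\lceil\Big(\frac d{s\kappa}\Big)^{1/4}\Big\rceil,\qquad\gamma^2=\frac\kappa{46\log(4D)},\qquad\varsigma=\frac\gamma{2\tau\sqrt{2\log(200D)}} .$$
By (1), $\gamma\ge3\ge2\tau$. Up to universal constants,
$$D/k^2\asymp\sqrt{ds\kappa},\qquad s\varsigma^2\asymp\sqrt{ds\kappa}/\log^2d .\tag{7}$$

For $i=1,2$, every client in $G_i$ receives $\chi$ and a table $T_i:\mathcal X\to\mathbb R^D$. We use two laws for the tables.

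- Under the *reference law* $\mathbb P_0$, the rows $T_i(x)$ are independent copies of $u_i$, independent of everything else.
- Under the *planted law* $\mathbb P_1$, we then overwrite $T_i(X)$ by $u_i$, for both $i$.

Clip the entries of $\tau T_i$ to $[-\gamma,\gamma]$, extend by zero outside $\mathcal X$, and apply Lemma C.1. Call the result $\psi_i$, viewed as a function of $w=[w',w'']_\chi$. Put $\psi_3=0$, and define
$$f_m(w)=\tfrac12\|w\|_2^2-M\langle v_m,w\rangle+\frac M{|G_i|}\psi_i(w)\qquad(m\in G_i).$$
Each $f_m$ is $1$-strongly convex. Its smoothness is at most $1+45\gamma^2\log(4D)\le\kappa$.

With probability at least $0.99$ we have $\tau\|r\|_\infty\le\gamma/2$, so neither planted row is clipped. On this event, under $\mathbb P_1$,
$$\nabla f([X,0]_\chi)=[3X,\tau(u_1+u_2)]_\chi-\tau g=0 .$$
The instance is then admissible, with $w^*=[X,0]_\chi$.

Suppose a correct protocol uses $\mathsf C\le c_1M\sqrt{ds\kappa}/\log^2d$ bits, where $c_1$ is small. Stop it after $\mathsf C$ bits on inadmissible inputs too. Fixing its coins gives a deterministic protocol with
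$$\mathbb P_1(X\in S_0)\ge0.66 .\tag{8}$$
By (5) and (7), the right side of (6) is at most $0.02$ for small $c_1$ and large $C_0$.

**Comparing the two laws.** Let $\Omega=(X,\chi,\xi,r,(v_m)_m)$, which has the same distribution under both laws. The event $\{\Pi=\pi\}$ is an intersection $E_1\cap E_2\cap E_3$, where $E_i$ depends only on the inputs of $G_i$.

For $i=1,2$, let $p_i$ be the probability of $E_i$ over a reference table. Let $p_i(x,u)$ be the same probability with row $x$ set to $u$. These numbers depend only on $\pi$, $\chi$ and the shares of $G_i$. We have
$$\mathbb P_0(\pi\mid\Omega)=p_1\,p_2\,\mathbb 1_{E_3},\qquad\mathbb P_1(\pi\mid\Omega)=p_1(X,u_1)\,p_2(X,u_2)\,\mathbb 1_{E_3}.\tag{9}$$

Define $S_i=\{(x,u):p_i(x,u)<0.9\,p_i\}$. We show that this set is usually small.

Conditioning the reference table on $E_i$ gives a law with relative entropy $\log(1/p_i)$. Under that law, row $x$ has density $p_i(x,\cdot)/p_i$ relative to its prior. The prior is a product measure, so the relative entropies of the rows sum to at most $\log(1/p_i)$. The function $t\log t-t+1$ is nonnegative, and is at least $1/200$ on $[0,0.9]$. Hence
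$$\lambda_i(S_i)\le200\,n^{-s}\log(1/p_i).$$
By (9), and Lemma A.4(1) applied to each link,
$$\mathbb E_0\log(1/p_i)\le\mathrm{Ent}(\Pi\mid\Omega)\le2\mathsf C+M\le3Md .$$
Markov's inequality and (5) now give $\mathbb P_0(\lambda_i(S_i)>n^{-s/2})\le0.01$.

Replace $S_i$ by the empty set whenever it is that large. Apply Lemma C.4 under $\mathbb P_0$, with the tables as auxiliary data. This gives $\mathbb P_0((X,u_i)\in S_i)\le0.03$ for the original sets, and also $\mathbb P_0(X\in S_0)\le0.02$. Thus the event
$$\mathcal G=\{X\notin S_0,\ (X,u_1)\notin S_1,\ (X,u_2)\notin S_2\}$$
has $\mathbb P_0(\mathcal G)\ge0.92$.

The event $\mathcal G$ is determined by $(\Omega,\Pi)$. On it, (9) gives $\mathbb P_1(\pi\mid\Omega)\ge0.81\,\mathbb P_0(\pi\mid\Omega)$. Therefore $\mathbb P_1(X\notin S_0)\ge0.81\cdot0.92>0.7$, which contradicts (8).

### C.5 The Sample Term

Assume $\sigma>0$ and $N<\infty$. Put $k=\lceil3\sqrt N/(2\sigma)\rceil$, so that $\tau^2N\le\sigma^2$ and $d/k^2\asymp d\min\{1,\sigma^2/N\}$. We may assume that $d/k^2$ exceeds a large constant, since otherwise the term from C.4 dominates. Take
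$$f_m(w)=\tfrac12\|w\|_2^2-\big\langle Mv_m^0+[3X,0]_\chi/3,\ w\big\rangle ,$$
whose average is minimized at $w^*=[X,0]_\chi$. Let the oracle add $\mathcal N(0,\tau^2NI/9)$ noise on the $2D$ active coordinates.

An oracle call amounts to one Gaussian observation of the client's linear coefficient. The deviations of a client's $N/M$ observations from their mean are independent of that mean and of the instance. They act as coins, so we may assume the client is given only the mean.

Multiply each mean by $3/M$. The resulting vectors sum to $[3X,0]_\chi+\tau\zeta=\tau g$, with $g$ as in model (b). Their zero-sum component is an independent isotropic Gaussian, with variance at least that of $v^0$. They are therefore shares of the form required by Lemma C.4.

If $\mathsf C\le c_2Md/k^2$ with $c_2$ small, then (6) gives $\mathbb P(X\in S_0)\le0.02$ for every value of the coins. This contradicts correctness.

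The larger of the bounds from C.4 and C.5 is at least half their sum. Undoing the rescaling proves Theorem 6.2. ∎
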